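# How Many Kernel Control Charts Are Needed for Optimal Sequential Detection in Gaussian White Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the size or shape of a change is unknown, one often runs several kernel-weighted averages side by side and stops when one of them reaches its control limit. We determine how the best possible delay depends on the number $n$ of charts. The noise is Gaussian and white, the delay is measured by Pollak's criterion, and the in-control average run length is at least $\gamma\to\infty$. The kernels may be signed, may have unbounded support and may depend on $\gamma$.

For fixed $n$ and any family of nonnegative, nondecreasing local alternatives, we characterize the attainable normed delays by a covering condition in $L^2$. For level shifts of size in $[\mu_0,\mu_1]\subset(0,\infty)$, the smallest worst-case ratio to the oracle delay is exactly $1+\Lambda/(2n)$, where $\Lambda=\log(\mu_1/\mu_0)$. For all nondecreasing shapes with a given oracle delay, the ratio exceeds one by order $(\log n)^{-2}$.

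For level shifts we also let $n$ grow. The minimax regret exceeds that of unrestricted stopping rules by $(\kappa+o(1))\Lambda n^{-1}\log\gamma$, with $\kappa=1/2$ for $n\ll\sqrt{\log\gamma}$ and $\kappa=1/3$ for $\sqrt{\log\gamma}\ll n\ll\log\gamma$. The excess is bounded if and only if $n$ is at least of order $\log\gamma$.

**Keywords:** Average run length, change-point, control chart, minimax regret, optimal kernel, smoothing.

## Introduction

Weighted averages of recent data are a standard tool for monitoring production lines, sensors and financial series. A short average reacts quickly to a large change, and a long one is needed for a small change. Since the change is rarely known in advance, several averages are watched together. This gives a stopping time
$$S=\inf\{t: Z^j_t\ge c_j\text{ for some }j\le n\},$$
where $Z^j$ is the average formed with a kernel $K_j$. We call such a rule a *bank* of $n$ charts. We ask how the kernels should be chosen, and how many are needed to compete with the best of all sequential procedures.

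Let us first recall what is known for one chart. Steland (2004) considers a mean of the form $m_0((t-\theta)/h)$, where $m_0$ is a *generic alternative* and $h\to\infty$. He shows that the normed stopping time tends to the first point at which the convolution of the kernel with $m_0$ exceeds the threshold. For a known $m_0$ and a fixed threshold, Steland (2005) identifies the time-reversed alternative as the best kernel. For a known level shift, a suitable moving average is first-order optimal under a run length constraint (Lai (1995)), whereas the EWMA chart is not (Srivastava and Wu (1993)). General weights were studied by Lai (1974) and optimized numerically by Apley and Chin (2007). The first-order optimum over all stopping rules for gradual changes is given by Yakir, Krieger and Pollak (1999) and by Liang, Tartakovsky and Veeravalli (2023).

For a shift of unknown size, the classical bank is the window-limited likelihood ratio rule of Willsky and Jones (1976). Lai (1995) showed that $O(\log\gamma)$ windows suffice for first-order optimality, where $\gamma$ is the in-control average run length. Banks of CUSUM and EWMA charts are analyzed by Han, Tsung, Hu and Wang (2007). These results concern particular constructions. We know of no earlier bound that shows what is lost by *every* bank of $n$ linear filters.

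This paper gives such bounds in the Gaussian white noise model, together with kernels that attain them. Theorem 4.1 treats fixed $n$ and an arbitrary family of nonnegative, nondecreasing generic alternatives. It yields the smallest factor $q_n$ within which one bank can match, throughout the family, an oracle that knows the alternative. With $\Lambda=\log(\mu_1/\mu_0)$ we obtain:

| Family | Factor $q_n$ |
|---|---|
| level shifts of size in $[\mu_0,\mu_1]$ | $1+\Lambda/(2n)$ |
| linear trends with slope in $[\mu_0,\mu_1]$ | $1+(1+o(1))\Lambda^2/(36n^2)$ as $n\to\infty$ |
| all nondecreasing shapes with oracle delay one | $1+e^{-2}$ for $n=1$, and $1+\Theta((\log n)^{-2})$ |

Theorem 4.2 treats level shifts and allows $n$ to grow at any rate. It shows that order $\log\gamma$ charts are necessary and sufficient to attain the minimax regret up to a constant. At this accuracy, no choice of weights can reduce the order of the number of windows in the window-limited rule. For smaller banks we find the leading constant of the loss, which changes from $1/2$ to $1/3$ as $n$ passes $\sqrt{\log\gamma}$. When $n$ is exactly of order $\sqrt{\log\gamma}$, we only show that it lies between these values.

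The geometry has fixed-sample precedents. A linear test is minimax against a convex set of signals (see Ingster and Suslina (2003)), and banks of matched filters in gravitational-wave searches are designed by covering and by quantization (Owen (1996), Allen (2021)). The difficulty here is that no usable run length formula exists for arbitrary kernels. We avoid such formulas by replacing the true drift with a drift of smaller energy that triggers the same chart.

Section 1 describes the model and Section 2 lists the assumptions. Section 3 develops the bounds for kernel charts. The optimal stopping rules are derived in Section 4.

## 1. Model and detection procedure

We observe
$$dY_t=m(t-\theta)\,dt+dW_t,\qquad t\ge0,$$
where $W$ is a standard Brownian motion, $\theta\ge0$ is unknown, and $m$ vanishes on $(-\infty,0]$. Write $P_{\theta,m}$ for the law of $Y$, and $P_\infty$ if there is no change. A bank of size $n$ is a stopping time
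$$S=\inf\{t\ge0: Z^j_t\ge c_j(t)\text{ for some }j\le n\},\qquad Z^j_t=\int_0^tK_j(t-u)\,dY_u .$$
A two-sided chart counts as two charts. The delay of any stopping time $S$ is measured as in Pollak (1985), by
$$\mathcal D_m(S)=\sup_\theta E_{\theta,m}(S-\theta\mid S>\theta),$$
where $\theta$ ranges over the values with $P_\infty(S>\theta)>0$.

Throughout, $L=\log\gamma$. Norms and inner products are those of $L^2$, and $1_s$ is the indicator of $[0,s]$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. We put
$$m^{[s]}(u)=m(s-u),\qquad u>0,$$
so that $Z^j_{\theta+s}$ has mean $\langle K_j,m^{[s]}\rangle$. For a unit vector $k$,
$$\operatorname{dist}(g,\mathbb R_+k)^2=\|g\|^2-(\langle g,k\rangle^+)^2. \tag{1}$$
The letters $C$ and $b$ denote positive constants whose values may change.

## 2. Assumptions

We impose the following condition on the charts.

**(K)** Each $K_j$ is locally square integrable, and $Z^j$ has a continuous version. Each limit $c_j:[0,\infty)\to(-\infty,\infty]$ is deterministic and lower semicontinuous.

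All kernels of locally bounded variation are allowed. So are time-varying normalizations and charts that are inspected only on a grid. By (K), if $S<\infty$ then $Z^j_S\ge c_j(S)$ for some $j$, and we say that this chart *signals* at $S$. Let $\mathcal B_n(\gamma)$ be the set of banks of size at most $n$ that satisfy (K) and $E_\infty S\ge\gamma$.

For the alternative we use one of two conditions.

**(M)** The drift is $m(t)=m_0(t/h)$ with $h=2L$. The generic alternative $m_0$ belongs to a fixed family $\mathcal M$ of nondecreasing functions $(0,\infty)\to[0,\infty)$, none of which vanishes identically.

**(S)** The drift is $m(t)=\mu$ for $t>0$, where $\mu\in[\mu_0,\mu_1]$ and $0<\mu_0<\mu_1<\infty$ are fixed. We then write $\mathcal D_\mu$ for the delay and put $\Lambda=\log(\mu_1/\mu_0)$.

## 3. Bounds for kernel-weighted processes

### 3.1. A change of measure

We average over the change-point, a device that goes back to Shiryaev (1963). Fix $H\ge2$ and any stopping time $S$ with $E_\infty S\ge\gamma$. Choose $T\le\infty$ with $E_\infty(S\wedge T)=\gamma$, and define the probability measure
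$$Q(d\vartheta,dW)=\gamma^{-1}\mathbf 1\{0\le\vartheta<S(W)\wedge T\}\,d\vartheta\,P_\infty(dW).$$
Put $\theta=\vartheta+H$ and $B_t=W_{\theta+t}-W_\theta$ for $t\ge-H$. The density of $Q$ involves the path only up to time $\vartheta$. Hence $B$ has Brownian increments in the filtration generated by $\vartheta$ and $(W_u)_{u\le\theta+t}$.

For a locally square integrable $f$ that vanishes on $(-\infty,-H)$, let
$$Y^f_t=W_t+\int_0^tf(u-\theta)\,du,\qquad D^f=S(Y^f)-\theta,\qquad \ell^f_t=\int_{-H}^tf\,dB+\frac12\int_{-H}^tf^2 .$$
Thus the delays $D^f>-H$ for all drifts are defined on one probability space. We write $E$ for expectation under $Q$.

**Lemma 3.1.**

(i) *If $m$ vanishes on $(-\infty,0]$, then $E(D^m)^+\le\mathcal D_m(S)$.*

(ii) *If $\psi(s,Y)\ge0$ is measurable and depends on $Y$ only up to time $S$, then*
$$E\big[e^{-\ell^f_{D^f}}\psi(D^f,Y^f);\,D^f<\infty\big]\le\frac1\gamma E_\infty\Big[\int_{\mathbb R}\psi(s,Y)\,ds;\,S<\infty\Big].$$

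(iii) *If $t\le H$, $0<\varepsilon<1$ and $\int_{-H}^tf^2\le2(1-\varepsilon)L$, then*
$$Q(D^f\le t)\le2He^{-\varepsilon L/2}+e^{-\varepsilon^2L/16}.$$

*Proof.* For fixed $\vartheta$, the events $\{S(W)>\vartheta\}$ and $\{S(Y^f)>\vartheta\}$ coincide. Therefore
$$E(D^m)^+=\frac1\gamma\int_0^TE_{\vartheta+H,m}(S-\vartheta-H)^+d\vartheta\le\frac{\mathcal D_m(S)}\gamma\int_0^TP_\infty(S>\vartheta)\,d\vartheta,$$
which is (i). By Girsanov's theorem, the left side of (ii) equals
$$\frac1\gamma\int_0^TE_\infty[\psi(S-\vartheta-H,Y);\,\vartheta<S<\infty]\,d\vartheta,$$
and Fubini's theorem gives (ii).

In (iii), the exponential maximal inequality gives $\ell^f\le(1-\varepsilon/2)L$ on $[-H,t]$, outside an event of probability at most $e^{-\varepsilon^2L/16}$. Now apply (ii) with $\psi=\mathbf 1\{|s|\le H\}$. □

### 3.2. Weaker drifts that trigger the same chart

Now let $S$ be a bank. Let $\mathcal C_j$ be the closed convex cone in $L^2[0,H]$ generated by the shifted kernels $K_j(\cdot+v)$, $0\le v\le1$.

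**Lemma 3.2.** *Let $0\le s\le H$, and let $p$ be the projection of $m^{[s]}$ onto $\mathcal C_j$. Put $f(t)=p(s-t)$ on $[s-H,s]$ and $f=m$ elsewhere. Then*
$$\int_{-H}^sf^2=\|m^{[s]}\|^2-\operatorname{dist}(m^{[s]},\mathcal C_j)^2 .$$
*Moreover, $D^f\le D^m$ almost surely on the event that chart $j$ signals at $D^m\in[s,s+1]$.*

*Proof.* The projection onto a cone satisfies $\langle p-m^{[s]},p\rangle=0$, which gives the identity. It also satisfies $\langle p-m^{[s]},g\rangle\ge0$ for all $g\in\mathcal C_j$. Replacing $m$ by $f$ changes $Z^j_{\theta+s+v}$ by
$$\int_0^HK_j(u+v)\,(p-m^{[s]})(u)\,du\ge0,\qquad 0\le v\le1 .$$
So under $f$ the chart is also at or above its limit at time $\theta+D^m$. □

The cone of a rough kernel can be wide. The next lemma shows that, for approximating a few monotone functions, it is hardly better than a single ray.

**Lemma 3.3.** *Let $g_1,\dots,g_N:(0,\infty)\to[0,\beta]$ be nonincreasing and vanish beyond $H/2$, where $N\le H/2$. For each $j$ there is a unit vector $k$ with*
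$$\operatorname{dist}(g_i,\mathbb R_+k)\le\operatorname{dist}(g_i,\mathcal C_j)+1+\beta\sqrt N,\qquad i\le N .$$

*Proof.* Choose $\lambda_i\ge0$ and finite convex combinations $T_i$ of the shifts $g\mapsto g(\cdot+v)$, $0\le v\le1$, such that
$$\|g_i-\lambda_iT_iK_j\|_{L^2[0,H]}\le\operatorname{dist}(g_i,\mathcal C_j)+1.$$
Let $k$ be the restriction of $T_1\cdots T_NK_j$ to $[0,H/2]$.

The operators commute. The product $T^{(i)}=\prod_{l\ne i}T_l$ is a convex combination of shifts by at most $N$, so it is a contraction from $L^2[0,H]$ to $L^2[0,H/2]$. It follows that
$$\|T^{(i)}g_i-\lambda_ik\|\le\operatorname{dist}(g_i,\mathcal C_j)+1.$$
By monotonicity, $\|g_i(\cdot+v)-g_i\|^2\le\beta^2v$, and hence $\|T^{(i)}g_i-g_i\|\le\beta\sqrt N$. It remains to normalize $k$. If $k=0$, any unit vector will do. □

### 3.3. Run length and delay for decreasing kernels

**Lemma 3.4.** *Fix $a\ge1$ and put $H=aL$. Let $n\le L$, and let $K_1,\dots,K_n$ be nonincreasing unit vectors that vanish beyond $H$ and satisfy $K_j(0)\le a/\sqrt L$. For $\gamma\ge\gamma_0(a)$ there is a common constant limit $c$, depending only on $(a,n,\gamma)$, such that $E_\infty S\ge\gamma$ and*
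$$c^2/2=L+\log n-\tfrac12\log L+O(1). \tag{2}$$
*If $m$ is nondecreasing and $\max_j\langle K_j,m^{[s_1]}\rangle\ge c+\log L$, then*
$$\mathcal D_m(S)\le(1+\gamma^{-1/2})\Big(1+\sup_\theta\int_0^{s_1}\min_jP_{\theta,m}(Z^j_{\theta+s}<c)\,ds\Big). \tag{3}$$

*Proof.* Let $1\le c\le2\sqrt L$, and consider one chart $Z$ on a unit time interval under $P_\infty$. Since $K$ is nonincreasing,
$$E_\infty(Z_{t+v}-Z_t)^2\le2\int K(u)\{K(u)-K(u+v)\}\,du\le2K(0)^2v .$$
Let $\zeta$ be the standardized value of $Z$ at the right endpoint. Write $Z_t=\varrho_t\zeta+U_t$, where $U$ is independent of $\zeta$ and $0\le\varrho_t\le1$.

The process $cU$ vanishes at the endpoint, and its increments have variance at most $Cv$. The Sudakov–Fernique and Borell inequalities (Adler and Taylor (2007, Ch. 2)) give $E_\infty e^{2c\sup U}\le C$. Also $\bar\Phi(c-u)\le e^{2cu}\bar\Phi(c)$ for $u\ge0$. Hence
$$P_\infty(\sup Z\ge c)\le2E_\infty\bar\Phi(c-\sup U)\le C\bar\Phi(c).$$
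So the probability that some chart reaches $c$ in a block $[(i-1)H,iH]$ is at most $p=C_0nH\bar\Phi(c)$, where $C_0=C_0(a)$. Choose $c$ so that $p=H/(4\gamma)$. This gives (2).

Let $\lambda_i=P_\infty(S\le iH\mid S>(i-1)H)$. Exceedances in block $i$ are independent of $\{S>(i-2)H\}$, so $\lambda_i\le p/(1-\lambda_{i-1})$. By induction $\lambda_i\le2p$, and therefore
$$E_\infty S\ge H(1-2p)/(2p)\ge\gamma.$$

Let $D^\circ$ be the waiting time from $\theta$ to the next exceedance. It is independent of $\{S>\theta-H\}$, and $P_\infty(S>\theta)\ge(1-2p)^2P_\infty(S>\theta-H)$. Thus
$$E_{\theta,m}(S-\theta\mid S>\theta)\le(1-2p)^{-2}E_{\theta,m}D^\circ .$$
The integrand in (3) bounds $P_{\theta,m}(D^\circ>s)$. For a maximizing $j$, the variables $Z^j_{\theta+s_1+iH}$, $i\ge0$, are independent, with means at least $c+\log L$ and variances at most one. Hence $E_{\theta,m}(D^\circ-s_1)^+\le2H\bar\Phi(\log L)\le1$, and (3) follows. □

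### 3.4. The range covered by one kernel

For $\|k\|\le1$ and $y>0$, put
$$X_k(y)=\inf\{s:\langle k,1_s\rangle\ge\sqrt y\},\qquad \chi_k(y)=X_k(y)/y\in[1,\infty].$$
Thus $\chi_k(y)$ is the factor by which $k$ is slower than the matched window at the level $\sqrt y$. For a Borel set $\mathcal A\subset(0,\infty)$, write $|\mathcal A|=\int_{\mathcal A}dy/y$.

**Lemma 3.5.**

(i) *For $q\ge1$ we have $|\{\chi_k\le q\}|\le4(q-1)$.*

(ii) *If $|\mathcal A|=a<\infty$ and $\chi_k$ is bounded on $\mathcal A$, then $\int_{\mathcal A}(\chi_k-1)\,dy/y\ge e^{-a/2}a^2/6$.*

*Proof.* Let $\mathcal A$ be as in (ii), with $a>0$. Let $y(x)$, $0<x<a$, be the quantile function of the measure $dy/y$ on $\mathcal A$. Then $y(x)\in\mathcal A$ for almost all $x$, and $\log y(x')-\log y(x)\ge x'-x$ for $x<x'$.

Let $\xi,\xi'$ be independent with a common density on $(0,a)$, and put $g=\mathbb E[y(\xi)^{-1/2}1_{X_k(y(\xi))}]$. Then $\langle k,g\rangle=1$. Since $X_k$ is nondecreasing,
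$$1\le\|g\|^2=\mathbb E\frac{X_k(y(\xi\wedge\xi'))}{\sqrt{y(\xi)y(\xi')}}\le\mathbb E\big[\chi_k(y(\xi\wedge\xi'))\,e^{-|\xi-\xi'|/2}\big]. \tag{4}$$

For (i), take $\mathcal A\subset\{\chi_k\le q\}$ and let the law of $\xi$ approach $(2\delta_0+2\delta_a+dx)/(4+a)$. These are the classical weights for estimating the mean of an Ornstein–Uhlenbeck process (Grenander (1950)). The integral of $e^{-|x-x'|/2}$ against this law equals $4/(4+a)$ for every $x'\in[0,a]$. So (4) gives $q\ge1+a/4$.

For (ii), let $\xi$ have survival function $\sqrt{1-x/a}$. Then $\xi\wedge\xi'$ is uniform, and $\mathbb E|\xi-\xi'|=2(2a/3-a/2)=a/3$. Since $\chi_k\ge1$, (4) yields
$$\frac1a\int_{\mathcal A}(\chi_k-1)\frac{dy}y\ge\mathbb E\big(1-e^{-|\xi-\xi'|/2}\big)\ge e^{-a/2}\frac a6 .\qquad\square$$

Two kinds of kernel correspond to these bounds. Given a grid $t_i=t_0e^{i\delta}$, let $K_i$ be the unit vector proportional to
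$$1_{t_{i-1}}(u)+\tfrac12\sqrt{t_{i-1}/u}\;\mathbf 1\{t_{i-1}<u\le t_i\}. \tag{5}$$
Direct integration gives
$$\langle K_i,1_s\rangle^2=\frac s{1+\delta/4},\qquad t_{i-1}\le s\le t_i. \tag{6}$$
Alternatively, let $K_i$ be the unit vector proportional to the trapezoid
$$1_{t_{i-1}}(u)+\frac{t_i-u}{t_i-t_{i-1}}\,\mathbf 1\{t_{i-1}<u\le t_i\}. \tag{7}$$
For $s=t_{i-1}+z(t_i-t_{i-1})$ with $0\le z\le1$, we then have, as $\delta\to0$,
$$\langle K_i,1_s\rangle^2=s\{1-\delta(z^2-z+\tfrac13)+O(\delta^2)\}. \tag{8}$$
The polynomial $z^2-z+\frac13$ has integral $1/6$ over $[0,1]$.

## 4. Optimal sequential stopping rules

### 4.1. A fixed number of charts

Assume (M). We call $\rho:\mathcal M\to(0,\infty)$ *attainable with $n$ charts* if there are banks $S_\gamma\in\mathcal B_n(\gamma)$ with
$$\limsup_{\gamma\to\infty}\mathcal D_{m_0(\cdot/h)}(S_\gamma)/h\le\rho(m_0)\qquad\text{for each }m_0\in\mathcal M .$$

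**Theorem 4.1.** *Assume (K) and (M), and fix $n$. A function $\rho$ is attainable with $n$ charts if and only if there are $k_1,\dots,k_n$ in the unit ball of $L^2(0,\infty)$ such that*
$$\max_{j\le n}\int_0^{\rho(m_0)}k_j(u)\,m_0(\rho(m_0)-u)\,du\ge1\qquad\text{for all }m_0\in\mathcal M. \tag{9}$$

*Proof. Necessity.* The unit ball is weakly compact, and for each $m_0$ the inequality in (9) defines a weakly closed set of $n$-tuples. We may therefore assume that $\mathcal M$ is finite. Put $H=2h(\max\rho+1)$ and fix $0<\varepsilon<1/3$.

Consider one $m=m_0(\cdot/h)$ and write $\rho=\rho(m_0)$. By Lemma 3.1(i) and Markov's inequality, $Q(D^m\le h(\rho+\varepsilon))$ stays bounded away from zero. By Lemma 3.1(iii), $Q(D^m\le0)\to0$. Hence there are an integer $0\le s\le h(\rho+\varepsilon)$ and a chart $j$ that signals at $D^m\in[s,s+1]$ with probability at least $b/h$.

The drift $f$ of Lemma 3.2 then satisfies $Q(D^f\le s+1)\ge b/h$. By Lemma 3.1(iii), this forces $\int_{-H}^{s+1}f^2>(1-\varepsilon)h$ for large $\gamma$. Thus
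$$\|m^{[s]}\|^2-\operatorname{dist}(m^{[s]},\mathcal C_j)^2\ge(1-2\varepsilon)h .$$

For each $j$, apply Lemma 3.3 to the functions $m^{[s]}$ assigned to it. The error in the distances is $O(1)$, and the distances are $O(\sqrt h)$. By (1) we obtain unit vectors $k_j$ with $\langle k_j,m^{[s]}\rangle\ge\sqrt{(1-3\varepsilon)h}$ for all these functions. Since $m_0$ is nonnegative and nondecreasing, the unit vectors $\tilde k_j(u)=\sqrt h\,|k_j(hu)|$ satisfy
$$\max_j\langle\tilde k_j,m_0^{[\rho(m_0)+\varepsilon]}\rangle\ge\sqrt{1-3\varepsilon},\qquad m_0\in\mathcal M.$$
Let $\varepsilon\to0$ and take weak limits. As $m_0^{[\rho+\varepsilon]}\to m_0^{[\rho]}$ in norm, (9) follows.

*Sufficiency.* Each $m_0^{[\rho]}$ is nonnegative and nonincreasing. By the rearrangement inequality, we may take the $k_j$ to be nonnegative, nonincreasing unit vectors.

For $1<\lambda<2$, choose bounded, compactly supported, nonincreasing unit vectors $k_{j,\lambda}$ within distance $(\lambda-1)^2$ of $\lambda^{-1/2}k_j(\cdot/\lambda)$. Since $m_0(\lambda t)\ge m_0(t)$, we have, with $\rho=\rho(m_0)$,
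$$\max_j\langle k_{j,\lambda},m_0^{[\lambda\rho]}\rangle\ge\sqrt\lambda-(\lambda-1)^2\|m_0^{[2\rho]}\| .$$
For each $m_0$, this exceeds $1+(\lambda-1)/4$ once $\lambda$ is close to one.

Apply Lemma 3.4 to $K_j=h^{-1/2}k_{j,\lambda}(\cdot/h)$. Let $\lambda\downarrow1$ so slowly with $\gamma$ that the lemma applies and $\sqrt h\{1+(\lambda-1)/4\}\ge c+\log L$. These requirements do not involve $m_0$. Then (3) with $s_1=\lambda\rho h$ shows that $\rho$ is attainable. □

Define the *oracle delay* $\rho^*=\rho^*(m_0)$ by $\int_0^{\rho^*}m_0^2=1$. By Lemma 3.1(i) and (iii), no stopping rule with $E_\infty S\ge\gamma$ has a smaller limiting normed delay. By Theorem 4.1, one chart attains $\rho^*$ if $m_0$ is known. Put
$$q_n=\inf\{q:\ q\rho^*\text{ is attainable on }\mathcal M\text{ with }n\text{ charts}\}.$$

**Corollary 4.1.** *Let $0<\mu_0<\mu_1$ and $\Lambda=\log(\mu_1/\mu_0)$.*

(i) *For the level shifts $m_0=\mu\in[\mu_0,\mu_1]$, we have $q_n=1+\Lambda/(2n)$ for every $n$.*

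(ii) *For the linear trends $m_0(t)=\mu t$, $\mu\in[\mu_0,\mu_1]$, and $n\ge2\Lambda/(3\log3)$,*
$$q_n=\Big(\frac4{2+3e^{-\Lambda/(3n)}-e^{-\Lambda/n}}\Big)^{1/3}=1+\frac{\Lambda^2}{36n^2}+O(n^{-3}).$$

(iii) *For the family of all nondecreasing $m_0\ge0$ with $\rho^*(m_0)=1$, we have $q_1=1+e^{-2}$ and*
$$b(\log n)^{-2}\le q_n-1\le C(\log n)^{-2},\qquad n\ge2.$$

*Proof.* (i) Here $\rho^*=\mu^{-2}$, and (9) implies $\min_j\chi_{k_j}\le q$ on $[\mu_1^{-2},\mu_0^{-2}]$. Lemma 3.5(i) gives $2\Lambda\le4n(q-1)$. By (6), the kernels (5) with $\delta=2\Lambda/n$, $q=1+\delta/4$ and $t_0=q\mu_1^{-2}$ satisfy (9).

(ii) Let $e_s$ be the unit vector proportional to $(s-u)^+$. Then $m_0^{[s]}=q^{3/2}e_s$ for $s=q\rho^*(m_0)$, and $\log s$ ranges over an interval of length $n\delta$, where $\delta=2\Lambda/(3n)$. Also
$$\langle e_s,e_{s'}\rangle=r(|\log(s/s')|),\qquad r(x)=\tfrac32e^{-x/2}-\tfrac12e^{-3x/2}.$$
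The function $r$ is decreasing, and it is concave on $[0,\log3]$.

Among the $n+1$ values of $\log s$ with spacing $\delta$, two are served by the same kernel in (9). Averaging the two inequalities gives $q^3(1+r(\delta))/2\ge1$. Conversely, use the normalized sums of neighbouring vectors $e_s$ as kernels. Concavity gives $r(x)+r(\delta-x)\ge1+r(\delta)$ on $[0,\delta]$, so (9) holds with $q^3=2/(1+r(\delta))$.

(iii) Write $q=1+\varepsilon$ with $0<\varepsilon\le1$, and first let $n=1$. For the steps $m_0=a^{-1/2}\mathbf 1_{(1-a,\infty)}$, condition (9) reads
$$\langle k,1_{a+\varepsilon}\rangle\ge\sqrt a,\qquad0<a\le1. \tag{10}$$
Every member of the family dominates a mixture of these steps that agrees with it almost everywhere on $(0,1)$. By the triangle inequality, the mixture has total mass at least one. So (10) is also sufficient if $k\ge0$.

The function
$$k^*(u)=\tfrac12\max(\varepsilon,u-\varepsilon)^{-1/2}\,1_{1+\varepsilon}(u)$$
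satisfies (10), with equality for $a\ge\varepsilon$. It is a positive mixture of the indicators $1_{a+\varepsilon}$ with $\varepsilon\le a\le1$. Hence every solution of (10) has $\langle k,k^*\rangle\ge\|k^*\|^2$, and $k^*$ has minimal norm. Since $\|k^*\|^2=\frac12+\frac14\log(1/\varepsilon)$, we get $q_1=1+e^{-2}$.

For the upper bound on $q_n$, put $\beta=m_0(1)$ and $g=(m_0\wedge\beta)^{[1+\varepsilon]}$, so that $\|g\|^2=1+\varepsilon\beta^2$. The nonincreasing functions $[0,2]\to[0,1]$ have a $\sqrt\varepsilon$-net in $L^2$ with at most $\exp(C/\sqrt\varepsilon)$ nonnegative elements (van der Vaart and Wellner (1996, Th. 2.7.5)). Normalize the element nearest to $g/\beta$ and call it $k$. Then $\operatorname{dist}(g,\mathbb R_+k)^2\le\varepsilon\beta^2$, and (1) gives $\langle k,g\rangle\ge1$. Thus $\exp(C/\sqrt\varepsilon)$ charts suffice.

For the lower bound, let $N\ge8$ and $\omega\in\{0,1\}^N$. Define $m_\omega\ge0$ by
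$$m_\omega(t)^2=\tfrac12+t+\omega_i\frac{\sin(2\pi Nt)}{2\pi N},\qquad\frac{i-1}N<t\le\frac iN,$$
and $m_\omega^2=3/2$ for $t>1$. These functions belong to the family. By the Varshamov–Gilbert bound, there are $2^{N/8}$ or more words with mutual Hamming distance at least $N/8$. For these, $\|m_\omega-m_{\omega'}\|^2\ge b/N^2$. If $2^{N/8}>n$, two of them share a kernel in (9), so
$$1\le\big\|\tfrac12(m_\omega^{[q]}+m_{\omega'}^{[q]})\big\|^2\le1+\tfrac32\varepsilon-\frac b{4N^2}.$$
Taking $N$ of order $\log n$ completes the proof. □

**Remark 4.1.** In case (i), the rectangular kernel $t^{-1/2}1_t$ serves exactly the shifts with $1\le\mu\sqrt t\le q$. So ordinary moving averages satisfy (9) only if $q\ge e^{\Lambda/n}$. For $\mu_1/\mu_0=10$ and three charts this factor is $2.15$, against $1.38$ for the kernels (5).

### 4.2. A growing number of charts

Assume (S). If $\mu$ is known, the optimal delay is $2\mu^{-2}(L+O(1))$; see Shiryaev (1963) and Pollak (1985). We therefore define the regret
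$$\mathcal R(S)=\sup_{\mu_0\le\mu\le\mu_1}\Big\{\frac{\mu^2}2\mathcal D_\mu(S)-L\Big\}.$$
Let $\mathcal R_n$ be its infimum over $\mathcal B_n(\gamma)$, and let $\mathcal R_*$ be its infimum over all stopping times with $E_\infty S\ge\gamma$.

**Theorem 4.2.** *Assume (K) and (S). Let $\gamma\to\infty$, and let $n=n(\gamma)\ge1$ be arbitrary.*

(i) $\mathcal R_*=\frac12\log L+O(1)$.

(ii) *If $n=o(L)$, then*
$$\Big(\frac13-o(1)\Big)\frac{\Lambda L}n\le\mathcal R_n-\mathcal R_*\le\Big(\frac12+o(1)\Big)\frac{\Lambda L}n .$$

(iii) *If $n=o(\sqrt L)$, then $\mathcal R_n-\mathcal R_*\sim\Lambda L/(2n)$, and this is attained by kernels of the form (5).*

(iv) *If $n/\sqrt L\to\infty$ and $n=o(L)$, then $\mathcal R_n-\mathcal R_*\sim\Lambda L/(3n)$, and this is attained by kernels of the form (7).*

(v) *$\mathcal R_n-\mathcal R_*$ stays bounded if and only if $\liminf n/L>0$.*

Assertion (i) is the familiar cost of an unknown parameter; compare Pollak (1978) and Siegmund and Yakir (2008). We include its proof because the other assertions need the stronger estimate (14) below.

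*Proof.* Put $G=L/n$. Constants do not depend on the stopping rule or on $n$.

*Step 1: Upper bounds.* We may assume $n\le L$, since otherwise we use only $\lfloor L\rfloor$ charts. With $c$ as in (2), put
$$c_\pm=c\pm2\log L,\qquad \delta=\frac2n\log\frac{\mu_1c_+}{\mu_0c_-}\sim\frac{2\Lambda}n,\qquad q=1+\frac\delta4,\qquad t_i=qe^{i\delta}\frac{c_-^2}{\mu_1^2}.$$
Then $t_n=qc_+^2/\mu_0^2$. We use the kernels (5), or the kernels (7) in case (iv). By (6) and (8), Lemma 3.4 applies with $s_1=t_n$ and a constant $a$ that depends only on $\mu_0$ and $\mu_1$.

For $t_{i-1}<s\le t_i$, put $x(s)=\mu\langle K_i,1_s\rangle-c$. For every $\theta$, the variance of $Z^i_{\theta+s}$ lies between $(1+C\delta)^{-1}$ and $1$. So the integrand in (3) is at most $\bar\Phi(x)+C\delta|x|\varphi(x)$. The second term integrates to $O(\delta\sqrt L)=o(G)$. Hence, uniformly in $\mu$,
$$\mathcal D_\mu(S)\le t_0+\int_{t_0}^{t_n}\bar\Phi(x(s))\,ds+O(1)+o(G). \tag{11}$$

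For the kernels (5) we have $x(s)=\mu\sqrt{s/q}-c$, and this expression is at most $-2\log L$ for $s\le t_0$. Up to $o(1)$, the first two terms of (11) are therefore bounded by
$$\int_0^\infty\bar\Phi(\mu\sqrt{s/q}-c)\,ds\le q(c^2+1)/\mu^2.$$
By (2) and $n\le L$,
$$\mathcal R_n\le\tfrac12\log L+(\tfrac12+o(1))\Lambda G+O(1). \tag{12}$$

In case (iv) we have $\delta\sqrt L\to0$, and (8) gives
$$x(s)=\mu\sqrt s-c-\tfrac12\mu\sqrt s\,\delta\{z^2-z+\tfrac13+O(\delta)\}.$$
The correction tends to zero uniformly. Expand $\bar\Phi$ around $v=\mu\sqrt s-c$ and substitute $ds=2\sqrt s\,dv/\mu$. The first two terms of (11) are then at most
$$\frac{c^2+1}{\mu^2}+\delta\int s\,(z^2-z+\tfrac13)\,\varphi(v)\,dv+o(G).$$
In the variable $v$, the cells $[t_{i-1},t_i]$ have length $O(\delta\sqrt L)\to0$. So the last integral is $(1+o(1))c^2/(6\mu^2)$, uniformly in $\mu$. This gives (12) with $\frac13\Lambda G$ in place of $\frac12\Lambda G$.

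*Step 2: A bound for every stopping rule.* Put
$$t_-=L/\mu_1^2,\qquad t_+=3L/\mu_0^2,\qquad A=2\Lambda/\mu_0^2,\qquad H=2(t_++AL),\qquad L'=L+\tfrac12\log L .$$
Enlarge the space of Section 3.1 by an independent $\mu$ with density $1/(\Lambda\mu)$ on $[\mu_0,\mu_1]$. Write $D$ and $\ell_t=\mu B_{t^+}+\mu^2t^+/2$ for the delay and the log-likelihood ratio under the shift $\mu$. Let $\tau$ be the first time at which $\ell$ reaches $L'$. By Brownian scaling, $\mu^2\tau$ is independent of $\mu$, with mean $2L'$ and variance $8L'$.

We use two estimators that are computed from $Y$ at the alarm. Let $\hat s$ be the smallest maximizer of $Y_S-Y_{S-u}-\mu_0u/2$ over $0\le u\le H\wedge S$, and let $\hat\mu=(Y_S-Y_{(S-t_-)^+})/t_-$.

Consider a drift $f=\mu(\mathbf 1_{(0,\infty)}+g)$, and suppose that $0\le D^f\le H$. Then $t=D^f-\hat s(Y^f)$ minimizes $B_t+\int_0^tf-\mu_0t/2$ over an interval containing zero. Comparison with the value at zero gives $\mu_0|t|/2\le|B_t|+\mu_1\|g\|\sqrt{|t|}$. Hence
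$$|D^f-\hat s(Y^f)|\le C(\Gamma+\|g\|^2),\qquad \Gamma=\sup_{t\ge-H}\big(|B_t|-\mu_0|t|/4\big), \tag{13}$$
and $E\Gamma\le C$.

Apply Lemma 3.1(ii) with $\psi=\exp(-|s-\hat s|-\sqrt L|\mu-\hat\mu|)$ and integrate over $\mu$. We obtain
$$E\big[\exp\big(L'-\ell_D-|D-\hat s|-\sqrt L|\mu-\hat\mu|\big);\,D<\infty\big]\le C .$$
On $\{t_-\le D\le H\}$ we have $|D-\hat s|\le C\Gamma$ and $|\mu-\hat\mu|\le2\sup_{[0,H]}|B|/t_-$. Since $x^+\le e^x$, it follows that
$$E[(L'-\ell_D)^+;\,t_-\le D\le H]\le C.$$
On $\{0\le D<\tau\}$, the conditional mean of $\tau-D$ given the past is $2(L'-\ell_D)/\mu^2$. The event $\{D<t_-\}$ has probability $O(e^{-bL})$ by Lemma 3.1(iii), and so has $\{\tau>H\}$ by a Gaussian tail bound. As $E\tau^2=O(L^2)$, we conclude that
$$E(\tau-D^+)^+\le C. \tag{14}$$
By Lemma 3.1(i), $\mathcal R(S)\ge\frac12\log L-C$. Together with (12) for $n=\lfloor L\rfloor$, this proves (i).

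From now on $S\in\mathcal B_n(\gamma)$ and $G\to\infty$.

*Step 3: Each chart matches only a short range of delays.* Let $\mathbb I$ be the set of integers in $[t_-,H/2]$. Put $r_j(s)=\operatorname{dist}(1_s,\mathcal C_j)$, and let $s_j$ minimize $r_j$ over $\mathbb I$.

By Lemma 3.3 with $N=2$, for $s,s'\in\mathbb I$ there are $k$ and $\lambda,\lambda'\ge0$ with
$$\|1_s-\lambda k\|\le r_j(s)+3,\qquad \|1_{s'}-\lambda'k\|\le r_j(s')+3.$$
Suppose that $\lambda\le\lambda'$. Then the distance from $1_s$ to the line $\mathbb R1_{s'}$ is at most $r_j(s)+r_j(s')+6$. The square of this distance is $s|s-s'|/(s\vee s')\ge b|s-s'|$. The other case is symmetric. Taking $s'=s_j$, we get
$$|s-s_j|\le C(1+r_j(s)^2),\qquad s\in\mathbb I. \tag{15}$$

In particular, the points with $r_j(s)^2\le(A+1)G$ lie in an interval of length $CG$. Apply Lemma 3.3 to a net of at most $\lceil\sqrt G\rceil$ of these points with mesh $O(\sqrt G)$. Since $\|1_s-1_{s'}\|^2=|s-s'|$, all errors in the distances are $O(G^{1/4})$. By (1), there are unit vectors $k_j$ such that
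$$(\langle k_j,1_s\rangle^+)^2\ge s-r_j(s)^2-CG^{3/4}\qquad\text{if }s\in\mathbb I\text{ and }r_j(s)^2\le(A+1)G. \tag{16}$$

*Step 4: A chart cannot signal early.* Fix $0<\varepsilon<1$. In this step constants may depend on $\varepsilon$. We claim that the following holds with probability tending to one. If $D\le\tau+AG$, then $s=\lfloor D\rfloor\in\mathbb I$, and every chart $j$ that signals at $D$ satisfies
$$s-r_j(s)^2>\tau-\varepsilon G. \tag{17}$$

We first discard some events of vanishing probability. Let $\tau'$ be the first time at which $\ell$ reaches $L'-\sqrt G$. Then $\tau-\tau'$ tends to infinity in probability and is $o_P(G)$. By (14), we may assume
$$D\ge\tau'+1,\qquad \tau-\tau'\le G,\qquad t_-\le\tau'\le\tau\le t_+.$$
By the strong Markov property, we may assume that $B$ oscillates by at most $G^{3/4}$ on $[\tau',\tau'+(A+1)G]$. We may also assume $\Gamma\le G$ and $\sup_{[0,H]}|B|\le G^{1/4}\sqrt L$.

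Next put $\nu(t)=\sum_j(1+|t-s_j|/G)^{-2}$. This function has integral $2L$, and $\log\tau$ has density at most $1/(2\Lambda)$. So $\nu(\tau)$ is bounded in probability. On $\{D\le\tau+AG\}$ we have $\nu(s)\le C\nu(\tau)$, and we may therefore assume $\nu(s)\le G$.

Now suppose that $D\le\tau+AG$ and that (17) fails. Write $r=r_j(s)$ and $R=G+r^2$. We have $s\in\mathbb I$ and $\ell_s=L'+\mu^2(s-\tau)/2+O(G^{3/4})$. So $\ell_s-\mu^2r^2/2-L'$ is at most $-bG$, and also at most $CG-\mu_0^2r^2/2$. Taking a convex combination of these bounds, we find a constant $\eta>0$ such that the following hold:

(a) chart $j$ signals at $D\in[s,s+1]$, and $\Gamma\le G$;

(b) $|\ell_s-L'|\le CG$ and $|B_s|\le G^{1/4}\sqrt L$;

(c) $\ell_s-\mu^2r^2/2\le L'-\eta R$.

For deterministic $(s,j)$, let $\mathcal E_{s,j}$ be the event that (a)–(c) hold. It suffices to show that the sum of $Q(\mathcal E_{s,j})$ over all $j$ and all $s\in\mathbb I$ with $\nu(s)\le G$ tends to zero.

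Let $f=\mu(\mathbf 1_{(0,\infty)}+g)$ be the drift of Lemma 3.2 for $(s,j)$. The function $g$ is deterministic, does not depend on $\mu$, and has norm $r$. For $-H\le t\le s+1$,
$$\ell^f_t=\ell_s-\frac{\mu^2r^2}2-\frac12\int_t^sf^2+\mu(B_{t^+}-B_s)+\mu\int_{-H}^tg\,dB .$$
Since $(1+g)^2\ge\frac12-g^2$, we have $\int_t^sf^2\ge\mu^2\{(s-t^+)/2-r^2\}^+$ for $t\le s$. Use a sufficiently small multiple of this bound together with (c). For some constant $\eta'>0$, the first three terms of $\ell_t^f$ then sum to at most
$$L'+C-2\eta'(R+|s-t^+|).$$
The two noise terms are controlled by the seminorm
$$\mathcal N(B)=\sup_{-H\le t\le s+1}\frac{|B_{t^+}-B_s|+|\int_{-H}^tg\,dB|}{R+|s-t^+|}.$$
We distinguish two cases.

*Small noise.* Suppose that $\mathcal E_{s,j}$ occurs and $\mathcal N(B)\le\eta'/\mu_1$. Lemma 3.2 gives $D^f\le s+1$, so
$$\ell^f_{D^f}\le L'+C-\eta'(R+|s-(D^f)^+|).$$
Moreover,
$$|D^f-s|+|\hat s(Y^f)-s|\le C(R+|s-(D^f)^+|).$$
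For $D^f\ge0$ this follows from (13). For $D^f<0$ it follows from $s\ge t_-\ge bH$. Hence, on the event considered,
$$1\le C\exp\big\{L'-\ell^f_{D^f}-bR-b|D^f-s|-b|\hat s(Y^f)-s|\big\}.$$
By Lemma 3.1(ii), the probability of this event given $\mu$ is at most
$$C\sqrt L\,e^{-bR}w_s,\qquad w_s=E_\infty[e^{-b|\hat s-s|};\,S<\infty].$$
Note that $\sum_sw_s\le C$. Condition (b) confines $\mu$ to a deterministic interval of length $CG/\sqrt L$. So the unconditional probability is at most $CGe^{-bR}w_s$.

*Large noise.* The exponential maximal inequalities for Brownian motion give $Q(\mathcal N(B)>x)\le Ce^{-bx^2R}$. Write $B=B^\circ+B_s\iota$ with $\iota(t)=(t^+\wedge s)/s$. The process $B^\circ$ is independent of $(B_s,\mu)$. It is the average of the two processes $B^\circ\pm B_s\iota$, both of which are distributed as $B$. So $\mathcal N(B^\circ)$ satisfies the same tail bound.

Under (b),
$$|B_s|\,\mathcal N(\iota)\le|B_s|\Big(\frac1s+\frac r{R\sqrt s}\Big)\le CG^{-1/4}\to0 .$$
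After averaging over $\mu$, the density of $\ell_s$ is at most $C/L$, so (b) has probability at most $CG/L$. Therefore (b) and $\mathcal N(B)>\eta'/\mu_1$ occur together with probability at most $CGe^{-bR}/L$.

The two cases give $Q(\mathcal E_{s,j})\le CGe^{-bR}(w_s+1/L)$. By (15),
$$\sum_je^{-b(G+r_j(s)^2)}\le Ce^{-b'G}\nu(s)$$
for some $b'>0$. The required sum is thus at most $CG^2e^{-b'G}\to0$, which proves the claim.

*Step 5: Lower bounds.* Put $X=\min_jX_{k_j}$ and
$$V(y)=\min\{n(X(y)/y-1),\Lambda\},$$
with $V(y)=0$ for $y\le0$. If $D\le\tau+AG$ and (17) holds, then $r_j(s)^2\le(A+1)G$, and (16) gives $D\ge X(\tau-2\varepsilon G)$ for large $\gamma$. Since $\varepsilon$ is arbitrary, there is a sequence $\varepsilon_\gamma\to0$ with
$$Q\big(D\ge\min\{X(\tau-\varepsilon_\gamma G),\ \tau+AG\}\big)\to1 .$$

Let $y$ be any random variable such that $\tau-y=o_P(G)$ and $Q(y\le\tau-\varepsilon_\gamma G)\to1$. The function $X$ is nondecreasing, $\mu^2y/(2L)\to1$ in probability, and $\mu^2A/2\ge\Lambda$. Hence
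$$\Delta=\Big(V(y)-\frac{\mu^2}{2G}(D^+-\tau)\Big)^+\to0\quad\text{in probability}.$$
As $\Delta\le\Lambda+C(\tau-D^+)^+/G$, (14) gives $E\Delta\to0$. Put $\beta=(\mathcal R(S)-\frac12\log L)/G$. By Lemma 3.1(i),
$$E[V(y)\mid\mu]\le\beta+E[\Delta\mid\mu]. \tag{18}$$

We make two choices of $y$. Let $\mathcal Y=[2L/\mu_1^2,\,2L/\mu_0^2]$. The variable $2L/\mu^2$ has the law $dy/(2\Lambda y)$ on $\mathcal Y$. Both choices differ from it at most by an independent factor tending to one and a deterministic shift $o(L)$. So their laws differ from this law by $o(1)$ in total variation.

Suppose first that $n=o(\sqrt L)$. Then $\sqrt L=o(G)$, and we may take
$$y=2L/\mu^2-\varepsilon_\gamma G-(G\sqrt L)^{1/2}.$$
This is a function of $\mu$, so (18) gives $V(y)\le\beta+o_P(1)$. For $0<\beta_1<\Lambda/2$, Lemma 3.5(i) gives $|\{V\le\beta_1\}\cap\mathcal Y|\le4\beta_1<2\Lambda$. Hence $Q(V(y)>\beta_1)$ stays bounded away from zero, and $\liminf\beta\ge\Lambda/2$.

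Suppose next that $n\to\infty$, and take $y=\tau-\varepsilon_\gamma G$. Split $\{V<\Lambda\}\cap\mathcal Y$ into Borel sets $\mathcal A_j$ on which $X=X_{k_j}$. Put $a_j=|\mathcal A_j|$ and $a=\sum_ja_j\le2\Lambda$. By Lemma 3.5(i), $a_j\le4\Lambda/n$. Lemma 3.5(ii) and $n\sum_ja_j^2\ge a^2$ now yield
$$\int_{\mathcal Y}V(y)\frac{dy}y\ge\Lambda(2\Lambda-a)+e^{-2\Lambda/n}\frac{a^2}6\ge e^{-2\Lambda/n}\frac{(2\Lambda)^2}6,$$
because the middle expression decreases in $a$. Thus $EV(y)\ge\Lambda/3-o(1)$, and (18) gives $\liminf\beta\ge\Lambda/3$.

Together with Step 1 and (i), these bounds prove (iii) and (iv). All arguments apply along subsequences, and every sequence of values of $n$ has a subsequence that is bounded or tends to infinity. This proves (ii).

Finally, if $\liminf n/L>0$, then (12) and (i) show that $\mathcal R_n-\mathcal R_*$ is bounded. Otherwise $n=o(L)$ along a subsequence, where the difference tends to infinity by (ii). This proves (v). □

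**Remark 4.2.** The change of constant has a simple explanation. One chart is responsible for a range of delays of length of order $L/n$, while the delay under a given shift fluctuates on the scale $\sqrt L$. If $n\ll\sqrt L$, the least favourable shift can aim at the weakest point of the bank, so the kernel must equalize its loss, as in (6). If $n\gg\sqrt L$, the noise spreads the alarm over many charts, and only the average loss in (8) matters.

## 5. Conclusions

We determined what is lost by monitoring with $n$ kernel-weighted averages in Gaussian white noise. For fixed $n$ and nonnegative, nondecreasing local alternatives, the first-order problem is equivalent to the covering condition (9). The relative loss is of order $n^{-2}$ for an unknown slope, $n^{-1}$ for an unknown level, and $(\log n)^{-2}$ for an unknown monotone shape with given oracle delay. For level shifts in a compact range of positive sizes, order $\log\gamma$ charts are necessary and sufficient to attain the minimax regret up to a constant.

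Two questions remain open. We have not found the exact constant for $n$ of order $\sqrt{\log\gamma}$. We have also not transferred the results to mixing time series, since an invariance principle alone does not control false alarms over run lengths that are exponential in the bandwidth.
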